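# A Short Proof of the Hierarchy of Mind Change Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sharma, Stephan and Ventsov bounded the mind changes of a learner by counters of four types. They proved that each type is stronger than the preceding one and that unrestricted learning is stronger still. This paper gives a short, self-contained proof. A single observation, that descents in an ordering can be turned effectively into descents of a learner's counter, yields all four separations. The hyperimmune-free basis theorem, the closure of the types under union and the non-union theorem are no longer needed. A second short argument recovers the characterizations of the second and fourth types and the sufficient condition for the third.

## 1 Introduction

In Gold's model of learning [8], a *learner* is a computable map $M$ from finite strings of natural numbers to programs. It *learns* a function $f$ if its guesses on the prefixes of $f$ converge to a program for $f$. A class of functions belongs to Ex if one learner learns all its members. The learner makes a *mind change* at the string $\sigma a$ if $M(\sigma a)\ne M(\sigma)$.

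Barzdins and Freivalds [3] limited mind changes by constants, and Freivalds and Smith [7] by constructive ordinals. Ambainis, Freivalds and Smith [1] studied more general linear orderings. Sharma, Stephan and Ventsov [13, 14] treated linear and partial orderings in the following framework.

Let $Q$ be an enumerable partially ordered set whose elements can be compared effectively. A *counter for $M$ over $Q$* is a computable map $c$ from strings to $Q$ such that $c(\sigma a)\le c(\sigma)$, with strict inequality at every mind change. Throughout, "descending" means strictly descending. There are four types of orderings, and hence of counters.

**First type.** $Q$ is finite and linear.

**Second type.** $Q$ is well-ordered.

**Third type.** $Q$ is linear and has no computable infinite descending sequence.

**Fourth type.** $Q$ has no computable infinite descending sequence.

Let $\mathrm{Ex}_k$ consist of the classes learnable with a counter of the $k$-th type. The main theorem of [13], Theorem 2.6 there, says that these four collections and Ex form a proper hierarchy.

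**The Earlier Proof:** In [13] each separation has its own learner and its own argument. The separation of the second and third types assumes the existence of a suitable set of rationals. That of the third and fourth takes a branch of hyperimmune-free degree through a tree, which requires the basis theorem of Jockusch and Soare [9]. It then runs the learner relative to this branch and uses a computable majorant to remove the oracle. The last separation combines the non-union theorem [4] with closure under union, which is proved by amalgamating programs. Comparisons and theorem numbers here refer to [13]; the full texts of [1] and of the journal version [14] were not consulted.

**The Present Proof:** One learner and one lower bound serve for all four separations. The lower bound searches for a drop of the counter, which is decidable, instead of waiting for a correct guess. It is therefore effective on all finite descending sequences at once. In the case of the tree, no branch has to be chosen: it suffices to take the largest counter value on each level. All orderings needed are constructed explicitly. Beyond the basic notions of computability, the proof uses only the undecidability of the halting problem $K$.

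**Sources of the Ideas:** Several ingredients are already in [13]: non-increasing functions as a witness for the first separation, rationals and a tree for the next two, maxima of finite sets of counter values, and an effective search for prediction errors (Theorem 4.3 there). The tree is Kleene's; see [10]. Its use below is a counterpart for learning of a result of Rosenstein and Statman: a computable partial ordering may have no computable infinite descending sequence although all its computable linear extensions have one; see [5, 12]. Computable linear orderings with only noncomputable infinite descending sequences go back to Tennenbaum; see [11]. The example given here combines Specker's sequence [15] with Dekker's true stages [6].

## 2 Learning Non-Increasing Functions

Strings and rationals are identified with their codes in $\mathbb N$. Let $P$ be a decidable set with a decidable partial ordering, and put

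$$S_P=\{f:\mathbb N\to P \;:\; f(0)\ge f(1)\ge\cdots \text{ and } f \text{ is eventually constant}\}.$$

A *$P$-string* is a nonempty, non-increasing finite string over $P$. The first theorem contains all the learning theory that is needed.

**Theorem 2.1**

(a) *$S_P\in\mathrm{Ex}$. If $P$ is of the $k$-th type, then $S_P\in\mathrm{Ex}_k$.*

(b) *If $S_P$ is learnable with a counter over $Q$, then there is a computable map $h$ from the nonempty finite descending sequences in $P$ to $Q$ such that*

$$h(p_0,\dots,p_n,p_{n+1})<h(p_0,\dots,p_n)\qquad\text{whenever } p_0>\dots>p_{n+1}.$$

**Proof** (a) Add a new greatest element to $P$, which preserves its type. Start with this counter value and an arbitrary guess. On a $P$-string $\sigma$ ending in $p$, set the counter to $p$ and guess a canonical program for $\sigma p^\infty$, one that does not depend on how often the final $p$ is repeated. On other strings keep the previous guess and counter value. This learns $S_P$, the counter never increases, and the guess changes only when the counter drops.

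(b) Let $M$ learn $S_P$ with counter $c$. Consider a $P$-string $\sigma$ ending in $p$, and let $p'<p$. For some $i$, the guess $M(\sigma p^i)$ is a program for $\sigma p^\infty$. For some $j\ge1$, the guess $M(\sigma p^i(p')^j)$ is a program for the different function $\sigma p^i(p')^\infty$. A mind change occurs in between, so

$$c(\sigma p^i(p')^j)<c(\sigma).$$

This inequality is decidable. Hence a search finds, from $\sigma$ and $p'$, a $P$-string $E(\sigma,p')$ that ends in $p'$ and has counter value below $c(\sigma)$. Given $p_0>\dots>p_n$, let $\sigma_0=p_0$ and $\sigma_{m+1}=E(\sigma_m,p_{m+1})$, and put $h(p_0,\dots,p_n)=c(\sigma_n)$. ∎

The hierarchy now follows from four choices of $P$.

**Theorem 2.2** (Sharma, Stephan and Ventsov)

$$\mathrm{Ex}_1\subsetneq\mathrm{Ex}_2\subsetneq\mathrm{Ex}_3\subsetneq\mathrm{Ex}_4\subsetneq\mathrm{Ex}.$$

**Proof** The inclusions are immediate from the definitions. In each case below, Theorem 2.1(a) puts $S_P$ in the higher level. To exclude it from the lower level, suppose that $S_P$ is learned with a counter over $Q$, and take $h$ from Theorem 2.1(b).

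*First versus second type.* Let $P=\mathbb N$ with its usual well-ordering. Applying $h$ to the initial segments of $n>n-1>\dots>0$ gives $n+1$ distinct elements of $Q$. Since $n$ is arbitrary, $Q$ is infinite.

*Second versus third type.* It suffices to find a $P$ of the third type with an infinite descending sequence. Applying $h$ to the initial segments of that sequence then shows that $Q$ is not well-ordered.

Let $k_0,k_1,\dots$ be a computable enumeration of $K$ without repetitions, and put

$$a_s=\sum_{i\le s}3^{-k_i},\qquad \alpha=\lim_s a_s,\qquad q_s=a_s+3^{-k_s}.$$

Let $P=\{q_s:s\in\mathbb N\}$, ordered as rationals. This set is decidable, because the terminating ternary expansion of $q_s$ has exactly $s+1$ nonzero digits. Also $q_s\to\alpha$, because $k_s\to\infty$.

Infinitely many $s$ satisfy $k_t>k_s$ for all $t>s$: take the position of the least term in any tail of the enumeration. For these $s$ one has $\alpha-a_s\le\frac12\,3^{-k_s}$, so $q_s>\alpha$. These $q_s$ approach $\alpha$ from above and therefore contain an infinite descending sequence.

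Suppose that some such sequence $p_0>p_1>\cdots$ in $P$ were computable. Its terms are distinct, so they tend to $\alpha$, and thus all exceed $\alpha$. Given $n$, search for an $s$ with $p_s-a_s<3^{-n}$. Then $\alpha-a_s<3^{-n}$, so $n\in K$ iff $n\in\{k_0,\dots,k_s\}$. This would decide $K$. Hence $P$ is of the third type.

*Third versus fourth type.* Let $\varphi_e$ be the $e$-th partial computable function. Let $P$ consist of the binary strings $\eta$ such that for no $e<|\eta|$ does $\varphi_e(e)$ halt within $|\eta|$ steps with output $\eta(e)$. This set is decidable and closed under prefixes. It has strings of every length, since at most one value is forbidden for each bit. It has no computable infinite branch $\varphi_e$, since long prefixes of that branch would violate the condition at $e$.

Put $\eta'<\eta$ if $\eta'$ properly extends $\eta$. A computable infinite descending sequence would give a computable branch, so $P$ is of the fourth type.

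Suppose that $Q$ is linear. Write $h[\eta]$ for the value of $h$ on the sequence of all prefixes of $\eta$, and define the computable sequence

$$r_n=\max\{h[\eta]:\eta\in P,\ |\eta|=n\}.$$

If the maximum $r_{n+1}$ is attained at the string $\eta b$, where $b$ is a bit, then

$$r_{n+1}=h[\eta b]<h[\eta]\le r_n.$$

So $Q$ is not of the third type.

*Fourth type versus no bound.* Let $P$ be the negative integers in their usual order. Then

$$h(-1)>h(-1,-2)>h(-1,-2,-3)>\cdots$$

is a computable descending sequence, so $Q$ is not of the fourth type. ∎

Table 1 collects the four cases.

| Separation | Ordering $P$ | Consequence for $Q$ |
|---|---|---|
| $\mathrm{Ex}_1\ne\mathrm{Ex}_2$ | natural numbers | infinitely many elements |
| $\mathrm{Ex}_2\ne\mathrm{Ex}_3$ | the rationals $q_s$ | an infinite descending sequence |
| $\mathrm{Ex}_3\ne\mathrm{Ex}_4$ | Kleene's tree | a computable infinite descending sequence, if $Q$ is linear |
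| $\mathrm{Ex}_4\ne\mathrm{Ex}$ | negative integers | a computable infinite descending sequence |

Table 1: The four applications of Theorem 2.1

The learners of Theorem 2.1(a) obey their counters on every input, while part (b) inspects only prefixes of functions in $S_P$. So the separations also hold if learners and counters are required to work only on the class being learned.

## 3 Mind Changes and Convergence

Theorems 2.1, 2.2 and 2.4 of [13] relate the types to the inputs on which a learner converges. The statement for the second type goes back to Ambainis, Jain and Sharma [2]. These results were not needed above, but they too have a short common proof. The counter simply records where mind changes have occurred. For the fourth type this is essentially the counter of [13], and for the other two it is ordered in the manner of Kleene and Brouwer.

**Theorem 3.1** *Let $M$ be a learner.*

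(a) *$M$ has a counter of the second type iff it converges on every function.*

(b) *$M$ has a counter of the third type if it converges on every $K$-computable function.*

(c) *$M$ has a counter of the fourth type iff it converges on every computable function.*

**Proof** Infinitely many mind changes on $f$ give an infinite descending sequence of counter values that is computable from $f$. This proves both "only if" statements.

For the rest, let $c(\sigma)$ be the finite set of codes of those prefixes of $\sigma$ at which $M$ makes a mind change, and let $Q$ be the range of $c$. For (c), order $Q$ by reverse inclusion. For (a) and (b), order it by the reverse of the lexicographic ordering of characteristic functions. Since $A\subsetneq B$ implies $A<_{\rm lex}B$, the map $c$ is a counter in both cases.

In either ordering, an infinite descending sequence satisfies $A_0<_{\rm lex}A_1<_{\rm lex}\cdots$. For each $m$, the first $m$ bits are lexicographically non-decreasing and so eventually constant. Thus the sequence has a pointwise limit $A$, and $A_i<_{\rm lex}A$ for all $i$. The set $A$ is infinite, since otherwise $A\subseteq A_i$ for large $i$.

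Any two members of $A$ lie in a common $A_i$, so they code comparable strings. The strings in $A$ therefore define a function $f$, computable from $A$, on which $M$ makes infinitely many mind changes. This proves (a).

If the sequence is computable, then $A$ is $K$-computable, since $K$ can tell whether a given bit will change again. So $f$ is $K$-computable, which proves (b). If the sequence also increases under inclusion, then $A$ is enumerable and $f$ is computable. This proves (c). ∎

## 4 Conclusion

The hierarchy rests on one property of the classes $S_P$: the ordering $P$ supplies a counter for learning them, and every counter for them must effectively reproduce the descents of $P$. Each separation then reduces to an elementary fact about an explicit ordering. Hyperimmune-free degrees still provide the necessary condition for the third type in [13, Theorem 2.3], but they are not needed to separate the types.
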